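\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{How Many Rank Levels Does Rank-SVM Anomaly Detection Need?\\ A Sharp Threshold for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-SVM anomaly detector of Qian, Root, Saligrama and Chen is told only which third of a nearest neighbor ranking each training point belongs to, yet it is used at every false alarm level. We ask at which levels it is consistent when the number $m$ of rank classes stays fixed. We treat mixtures of two or more Gaussians with a common covariance in dimension $d\ge2$, under a general position condition on the means. Let $\tau^2$ be the least eigenvalue of the covariance and $\sigma$ the kernel bandwidth, and suppose $\rho=4\tau^2/\sigma^2>1$. If $m<\rho+1$, the detector is consistent at fewer than $\rho$ false alarm levels. If $m\ge\rho+1$, the rescaled ranker converges to a polynomial in the density, and the detector is consistent throughout all but at most $\lceil\rho\rceil-2$ of the $m$ quantization cells. In particular, for $1<\rho\le2$, two classes recover exactly one minimum volume set, while three classes recover all of them. The key step is a proof that the complex level sets of such a mixture are irreducible.
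\end{abstract}

\section{Introduction}
An anomaly detector is trained on nominal data and must flag new points that are unlikely under the nominal distribution. At false alarm level $\alpha$, the natural acceptance region is the set of least volume with probability $1-\alpha$ \cite{SN}. Since $\alpha$ is often chosen after training, one would like a single scoring function whose level sets give all of these regions.

Nearest neighbor ranks provide such a score \cite{ZS,QS}, but they are slow to evaluate. The rankAD algorithm of Qian et al.\ \cite{QRSC} therefore trains a kernel rank-SVM \cite{Joa} to imitate them. Before training, it quantizes the ranks into $m=3$ classes and discards every comparison within a class. Qian, Root and Saligrama \cite{QRS} later reported a curious effect on a mixture of two Gaussians. With two classes the ranker follows the density only along the contour that separates them. With three it appears to follow every contour. The analyses in \cite{QRSC,QRS,RSQ} assume unquantized ranks, so they do not explain this.

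In this paper we ask \emph{at which false alarm levels rankAD is consistent when $m$ is fixed}. The expected answer is the $m-1$ cut points between the classes. The loss never compares two points of one class, and the Gaussian reproducing kernel Hilbert space (RKHS) approximates every continuous function on compact sets, so nothing seems to determine the order within a class. We show that for Gaussian mixtures this expectation fails as soon as $m$ reaches an explicit threshold. With $\rho$ as in the abstract, our results are as follows.

\begin{itemize}
\item Three classes suffice: If $1<\rho\le2$ and $m\ge3$, the rescaled ranker converges to a multiple of the density, and the estimated $p$-values converge uniformly.
\item Sharp threshold: For every $\rho>1$, the set of consistent levels is finite if $m<\rho+1$, and contains at least three whole quantization cells if $m\ge\rho+1$.
\item Rigidity: A function in the RKHS that is constant on each of $\lceil\rho\rceil$ density contours is a polynomial in the density.
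\end{itemize}

Section II gives the setting, and Section III recalls the algorithm and compares earlier guarantees. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the appendix.

\section{Problem Setting and Motivation}
Let $x_1,\dots,x_n$ be independent samples from a distribution $P$ on $\R^d$ with density
\begin{equation}\label{eq:mix}
f(x)=\sum_{j=1}^J w_j\,\mathcal N(x;\mu_j,\Sigma),
\end{equation}
where the weights are positive, the means are distinct and $\Sigma$ is positive definite. The $p$-value function is $p(x)=P(f(X)\le f(x))$. For $\alpha\in(0,1)$ there is a unique $t(\alpha)\in(0,\max f)$ with $P(f(X)\le t(\alpha))=\alpha$. The optimal rejection region is $\{p\le\alpha\}=\{f\le t(\alpha)\}$.

Let $H$ be the real RKHS on $\R^d$ of $k(x,x')=\exp(-|x-x'|^2/\sigma^2)$, with $\sigma$ fixed. Let $\tau^2$ be the least eigenvalue of $\Sigma$, and put
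\[
\rho=4\tau^2/\sigma^2 .
\]
We use the following standard facts; see \cite{SHS} for the description of $H$ by entire functions.

\begin{lem}\label{lem:H}
(a) Every $h\in H$ extends to an entire function on $\C^d$. The quantity $|h(x+\ii y)|e^{-2|y|^2/\sigma^2}$ is at most $\|h\|$ and tends to $0$ as $|x+\ii y|\to\infty$.

(b) If $0<\kappa<\rho$, every Gaussian density with covariance $\Sigma/\kappa$ lies in $H$. The inner product of two such densities, with fixed covariances, is the exponential of a real polynomial of degree two in their means.
\end{lem}

For (a), the feature map extends holomorphically with squared norm $e^{4|y|^2/\sigma^2}$. The decay holds for each $k(x',\cdot)$ and passes to their closed span. Part (b) follows because $\|h\|^2$ is a constant times $\int|\hat h(\omega)|^2e^{\sigma^2|\omega|^2/4}d\omega$.

The lemma suggests why $\rho$ matters. To change a ranker without changing it on the contours $\{f=t_1\},\dots,\{f=t_{m-1}\}$, one can add $(f-t_1)\cdots(f-t_{m-1})v$, with $v$ a wide Gaussian. By (b), this lies in $H$ when $m-1<\rho$. We will show that when $m-1\ge\rho$, no such change of any form is possible.

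\section{The Quantized Rank-Based Algorithm}
\subsection{Anomaly Detection Algorithm}
Fix $m\ge2$ and cut points $0=\alpha_0<\alpha_1<\dots<\alpha_m=1$. We call the intervals $(\alpha_{l-1},\alpha_l)$ \emph{cells}. The default in \cite{QRSC,QRS} is three cells.

\subsubsection{Rank Computation}
Let $D_{(k)}(x_i)$ be the distance from $x_i$ to its $k$th nearest neighbor. Put
\[
G(x_i)=-\frac1K\sum_{k=1}^KD_{(k)}(x_i),\qquad r_i=\frac1n\#\{j:G(x_j)\le G(x_i)\},
\]
and assign the label $Y_i=l$ if $\alpha_{l-1}<r_i\le\alpha_l$.

\subsubsection{Learning-to-Rank}
The ranker $g_n$ minimizes $\lambda_n\|g\|^2+R_n(g)$ over $H$, where
\[
R_n(g)=\frac1{n^2}\sum_{i,j:\,Y_i>Y_j}\bigl(1-g(x_i)+g(x_j)\bigr)_+ .
\]
This is the program of \cite{QRSC} with $C=1/(2\lambda_nn^2)$.

\subsubsection{Prediction}
A point $x$ is declared anomalous if $p_n(x):=\frac1n\#\{i:g_n(x_i)\le g_n(x)\}$ is at most $\alpha$.

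We say that rankAD is \emph{consistent at $\alpha$} if
\[
P\bigl(\{p_n\le\alpha\}\,\triangle\,\{p\le\alpha\}\bigr)\to0\quad\text{in probability},
\]
and we write $\A\subset(0,1)$ for the set of such levels. The algorithm makes no use of the form \eqref{eq:mix}.

\subsection{Comparison With Existing Guarantees}
\subsubsection{Unquantized ranks}
The consistency statements in \cite{QRSC,QRS,RSQ} concern compactly supported densities and use all $\binom n2$ pairs. In \cite{QRS} quantization is described as having no bearing on consistency. For the mixtures considered here, Theorem \ref{thm:main} shows that it can destroy consistency at all but finitely many levels.

\subsubsection{Finitely many level sets}
Nested one-class SVMs \cite{LS} and $q$-OCSVM \cite{GLM} target a prescribed list of level sets. Cl\'emen\c con and Thomas \cite{CT} approach the optimal ranking by piecewise constant scores, and must refine the list to remove the bias. Vert and Vert \cite{VV} recover a truncation of the density from the one-class SVM by letting the bandwidth tend to zero. We know of no earlier result in which a fixed universal kernel and a fixed number of rank classes yield all level sets.

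\section{Analysis}
Write $t_l=t(\alpha_l)$ and $S_l=\{x\in\R^d:f(x)=t_l\}$ for $1\le l\le m-1$, and put $t_0=0$, $t_m=\max f$. The ideal label is $Y(x)=l$ for $t_{l-1}<f(x)\le t_l$. We assume the following throughout this section.

\begin{itemize}
\item[(A1)] $d\ge2$, $J\ge2$, and some edge of the convex hull of the means contains no mean other than its endpoints. (A segment is its own edge.)
\item[(A2)] $\rho>1$.
\item[(A3)] $\nabla f\ne0$ on each $S_l$.
\item[(A4)] $\lambda_n\to0$ and $\delta_n:=\sqrt{(\log n)/K}+(K/n)^{1/d}=o(\lambda_n^{3/4})$.
\end{itemize}

Condition (A1) holds for $d,J\ge2$ whenever no three means are collinear. Condition (A2) ensures $f\in H$. Condition (A3) excludes only finitely many cut points, since $f$ is analytic and its critical points lie in the convex hull of the means. Condition (A4) holds, for example, when $K=\lceil n^{2/(d+2)}\rceil$ and $\lambda_n=n^{-1/(d+2)}$.

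\subsection{The Limit of the Ranker}
\noindent\textit{(1) Accuracy of the Labels}

\begin{lem}\label{lem:labels}
The fraction of indices $i$ with $Y_i\ne Y(x_i)$ is $O_P(\delta_n)$.
\end{lem}

\noindent\textit{(2) Convergence of the Rank-SVM}

Adjacent classes touch, so the population hinge risk has infimum zero but no minimizer. We therefore rescale the ranker. Let
\[
\cone=\{h\in H:\ h(x)\ge h(x')\text{ whenever }Y(x)>Y(x')\}.
\]
By (A3), $h\in\cone$ if and only if there are constants $c_l$ with $(h-c_l)(f-t_l)\ge0$ on $\R^d$ for $1\le l\le m-1$. In that case $h=c_l$ and $\partial_\nu h\ge0$ on $S_l$, where $\nu=\nabla f/|\nabla f|$. With $d\xi$ denoting surface measure and $1/0=\infty$, define on $\cone$
\[
E(h)=\frac16\sum_{l=1}^{m-1}\Bigl(\int_{S_l}\frac{t_l\,d\xi}{\partial_\nu h(\xi)}\Bigr)^2,\qquad \Phi(h)=\|h\|^2+E(h).
\]

\begin{thm}\label{thm:limit}
$\Phi$ has a unique minimizer $h_*$ on $\cone$. It satisfies $E(h_*)<\infty$, and $\|\lambda_n^{1/4}g_n-h_*\|\to0$ in probability.
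\end{thm}

\subsection{Rigidity of Density Contours}
The limit $h_*$ is constant on $m-1$ compact real hypersurfaces. The next theorem carries this information to their full complex extensions. Call a subset of $\{x\in\R^d:f(x)=t\}$ a \emph{patch at height $t$} if it has positive $(d-1)$-dimensional Hausdorff measure.

\begin{thm}\label{thm:irr}
For every $t>0$, the analytic set $\{z\in\C^d:f(z)=t\}$ is irreducible. An entire function that vanishes on a patch at height $t$ is divisible by $f-t$.
\end{thm}

The growth bound in Lemma \ref{lem:H} limits the number of such factors.

\begin{thm}\label{thm:rigid}
Suppose $h\in H$ is constant on each of $\lceil\rho\rceil$ patches at distinct heights. Then $h=\varphi(f)$ for a real polynomial $\varphi$ with $\varphi(0)=0$ and $\deg\varphi<\rho$.
\end{thm}

With fewer contours other functions are available, and the algorithm always selects one of them.

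\begin{thm}\label{thm:flex}
If $m-1<\rho$, then $h_*$ is not of the form given in Theorem \ref{thm:rigid}.
\end{thm}

\subsubsection*{Remark}
Irreducibility of other families of entire functions was proved by Rubel, Squires and Taylor \cite{RST}. Theorem \ref{thm:rigid} is in the spirit of Nevanlinna's theorems on shared values \cite{Nev} and of results on sampling hypersurfaces in Fock space \cite{OSV}. Those results start from data on complex zero sets, whereas here only bounded real patches are given. The Phragm\'en--Lindel\"of argument that derives it from Theorem \ref{thm:irr} is of a classical kind \cite{Lev}. The proof of Theorem \ref{thm:limit} follows the usual scheme of $\Gamma$-convergence \cite{DM}.

\subsection{Asymptotic Consistency}
We can now state the main result.

\begin{thm}\label{thm:main}
Under (A1)--(A4), the set $\A$ contains $\alpha_1,\dots,\alpha_{m-1}$, and the following dichotomy holds.
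\begin{itemize}
\item[(a)] If $m<\rho+1$, then $\A$ has fewer than $\rho$ elements.
\item[(b)] If $m\ge\rho+1$, then $h_*$ is a polynomial in $f$ of degree less than $\rho$ without constant term, and $\A$ contains all but at most $\lceil\rho\rceil-2$ of the $m$ cells.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:three}
Suppose in addition that $\sqrt2\,\tau\le\sigma<2\tau$. If $m=2$, then $\A=\{\alpha_1\}$. If $m\ge3$, then $\A=(0,1)$ and, in probability,
\[
\lambda_n^{1/4}g_n\to\Bigl(\frac{E(f)}{\|f\|^2}\Bigr)^{1/4}f\ \text{ in }H,\qquad \sup_{x\in\R^d}|p_n(x)-p(x)|\to0 .
\]
If instead $\sigma<\sqrt2\,\tau$ and $m=3$, then $\A$ is finite.
\end{cor}

\subsubsection*{Remark}
In this bandwidth window, a detector whose labels change only at the $1/3$ and $2/3$ quantiles is asymptotically optimal at $\alpha=0.001$. Narrowing the kernel enlarges $H$, and this destroys the property.

\section{Examples}
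\subsection{Two Gaussians}
The toy density of \cite{QRSC,QRS} has two equally weighted components in $\R^2$, with means $(4,\pm1)$ and $\Sigma=\frac12I$. Here $\rho=2/\sigma^2$, and (A3) excludes only the level of the saddle point. Theorem \ref{thm:main} gives the following sets of consistent levels.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
bandwidth & $m=2$ & $m=3$ & $m\ge4$\\ \hline\hline
$1\le\sigma<\sqrt2$ & $\{\alpha_1\}$ & $(0,1)$ & $(0,1)$\\ \hline
$\sqrt{2/3}\le\sigma<1$ & at most two levels & $\{\alpha_1,\alpha_2\}$ & all but at most one cell\\ \hline
\end{tabular}
\end{center}
The first row is the contrast between two and three classes reported in \cite{QRS}. That experiment used $\sigma=1.5$, which is slightly outside the range (A2).

\subsection{The Role of (A1)}
Rigidity fails for a single Gaussian, and for any mixture with $d=1$. In both cases any finite family of contours lies in the zero set of a nonzero polynomial, and the product of that polynomial with any wide Gaussian lies in $H$.

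Theorem \ref{thm:irr} also needs some condition on the means. The square of a two-component mixture is proportional to a mixture $f$ with three collinear means, and then $f-t$ factors as a difference of squares.

\section{Conclusions}
For Gaussian mixtures with a common covariance, quantized rankAD changes behavior at $m=\rho+1$. Below this value it learns finitely many minimum volume sets. From this value on it learns a function of the density, and for $1<\rho\le2$ it learns the density itself up to scale.

We prove no rate of convergence, and the use of analytic continuation suggests that it may be slow. We do not treat unequal covariances or $\rho\le1$. For $\rho>2$ we do not know whether the exceptional cells allowed by Theorem \ref{thm:main}(b) occur.

\appendix[Proofs of Theorems]

\subsection{Proof of Lemma \ref{lem:labels}}
Let $U_{ik}$ be the $P$-measure of the ball of radius $D_{(k)}(x_i)$ about $x_i$. Given $x_i$, it is the $k$th order statistic of $n-1$ uniform variables. By Bernstein's inequality, with probability tending to one,
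\[
|nU_{ik}-k|\le C(\sqrt{k\log n}+\log n)\qquad(i\le n,\ k\le K).
\]
We work on this event. Since $\log n=o(K)$, we have $U_{ik}\le2K/n$. Put $\kappa_K=K^{-1}\sum_{k\le K}k^{1/d}$. The inequality $|a^{1/d}-k^{1/d}|\le|a-k|k^{1/d-1}$ gives
\begin{equation}\label{eq:U}
\frac1K\sum_{k\le K}(nU_{ik})^{1/d}=\kappa_K(1+O(\delta_n)).
\end{equation}

Let $v_d$ be the volume of the unit ball and $L$ the Lipschitz constant of $f$. Put $t_*=t_1/2$ and $f_i=\max(f(x_i),t_*)$, and define $b_n=O(\delta_n)$ by $v_db_n^dt_*=4K/n$. Considering the cases $D_{(k)}(x_i)\le b_n$ and $D_{(k)}(x_i)>b_n$ separately, we obtain
\[
v_dD_{(k)}(x_i)^d\ge U_{ik}/(f_i+Lb_n).
\]
If $f(x_i)\ge t_*$, the ball of radius $b_n$ has mass above $2K/n$ for large $n$, so also $v_dD_{(k)}(x_i)^d\le U_{ik}/(f_i-Lb_n)$. Together with \eqref{eq:U}, this gives
\[
\Bigl|\max\Bigl(\frac{\kappa_K^d}{nv_d|G(x_i)|^d},\,t_*\Bigr)-f_i\Bigr|\le C'\delta_n\qquad\text{for all }i.
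\]
Hence $f_i>f_j+2C'\delta_n$ implies $G(x_i)>G(x_j)$.

Let $F_n$ be the empirical distribution function of the $f(x_j)$. By (A3), $f(X)$ has a positive continuous density near each $t_l$, $1\le l\le m-1$. As $\sqrt n\,\delta_n\to\infty$, with probability tending to one $F_n(t_l-\delta_n)<\alpha_l<F_n(t_l+\delta_n)$. Put $C''=2C'+1$. If $f(x_i)>t_l+C''\delta_n$, then $r_i\ge F_n(t_l+\delta_n)>\alpha_l$. If $f(x_i)<t_l-C''\delta_n$, then $r_i\le F_n(t_l-\delta_n)<\alpha_l$. So a mislabeled point has $|f(x_i)-t_l|\le C''\delta_n$ for some $l$. The expected fraction of such points is $O(\delta_n)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:limit}}
By Lemma \ref{lem:H}(a), weak convergence in $H$ implies $C^1$ convergence on compact sets. Thus the convex cone $\cone$ is weakly closed, and $E$ is weakly lower semicontinuous by Fatou's lemma. Since $E$ is convex and $E(f)<\infty$, the minimizer $h_*$ exists, is unique, and has $E(h_*)<\infty$.

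For independent $X,X'\sim P$, put
\[
R(g)=\mathbb E\bigl[\mathbf 1_{\{Y(X)>Y(X')\}}(1-g(X)+g(X'))_+\bigr],\qquad \Phi_s(h)=\|h\|^2+s^2R(sh).
\]
Near $S_l$ we use the coordinates $\xi+u\nu(\xi)$, $\xi\in S_l$. We also use the identity
\begin{equation}\label{eq:six}
\int_0^\infty\!\!\int_0^\infty(1-bu-b'u')_+\,du\,du'=\frac1{6bb'}\qquad(b,b'>0).
\end{equation}

\emph{Lower bound.} Let $s_n\to\infty$ and $h_n\to h$ weakly. If $h\notin\cone$, then $h$ strictly misorders a nonempty open set of pairs, so $s_n^2R(s_nh_n)\to\infty$.

Suppose $h\in\cone$. Fix $\epsilon\in(0,1)$ and put $b(\xi)=\partial_\nu h(\xi)+\epsilon$. For small $r>0$ the tubes $|u|<r$ about the $S_l$ are disjoint. On them $u$ has the sign of $f-t_l$, we have $dP\ge(1-\epsilon)t_l\,d\xi\,du$, and $|\partial_uh_n|\le b(\xi)$ for large $n$. For $0<u,u'<r$, the loss of $s_nh_n$ on the pair $(\xi+u\nu(\xi),\,\xi'-u'\nu(\xi'))$ is therefore at least
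\[
\bigl(1-s_n[h_n(\xi)-h_n(\xi')]-s_nb(\xi)u-s_nb(\xi')u'\bigr)_+ .
\]
Exchanging $(\xi,u)$ with $(\xi',u')$ reverses the sign of the square bracket and leaves the rest unchanged. By convexity, deleting the bracket cannot increase the integral with respect to $d\xi\,du\,d\xi'\,du'$. Once $s_n\epsilon r\ge1$, \eqref{eq:six} gives
\[
s_n^2R(s_nh_n)\ge\frac{(1-\epsilon)^2}6\sum_l\Bigl(\int_{S_l}\frac{t_l\,d\xi}{b(\xi)}\Bigr)^2 .
\]
Letting $\epsilon\downarrow0$ yields $\liminf s_n^2R(s_nh_n)\ge E(h)$.

\emph{Upper bound.} Let $h^\epsilon=h_*+\epsilon f\in\cone$. If $Y(x)>Y(x')$, then $h^\epsilon(x)-h^\epsilon(x')\ge\epsilon(f(x)-f(x'))$. So a pair contributes to $R(sh^\epsilon)$ only if both points are within $O(1/s)$ of the same $S_l$. Rescale $u,u'$ by $s$. Dominated convergence and \eqref{eq:six} give
\begin{equation}\label{eq:upper}
\lim_{s\to\infty}\Phi_s(h^\epsilon)=\Phi(h^\epsilon)\le\|h^\epsilon\|^2+E(h_*).
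\end{equation}

\emph{Sampling error.} On $\{\|g\|\le B\}$ the loss is at most $1+2B$. By Lemma \ref{lem:labels}, replacing $Y_i$ by $Y(x_i)$ changes $R_n$ by $(1+B)O_P(\delta_n)$, uniformly on this ball. The result is $1-1/n$ times a $U$-statistic with mean $R(g)$. Write the $U$-statistic as an average of means over $\lfloor n/2\rfloor$ independent pairs, as in \cite{CLV}. Symmetrization and contraction then bound its expected uniform deviation by $C(1+B)/\sqrt n$.

Now put $s_n=\lambda_n^{-1/4}$. The function $h_n=g_n/s_n$ minimizes $\widehat\Phi_n(h)=\|h\|^2+s_n^2R_n(s_nh)$. For fixed $B$, (A4) gives
\[
\sup_{\|h\|\le B}|\widehat\Phi_n(h)-\Phi_{s_n}(h)|=O_P(s_n^3\delta_n)=o_P(1).
\]
Since $\|h_n\|^2\le\widehat\Phi_n(h_n)\le\widehat\Phi_n(h^\epsilon)$, the $h_n$ lie in a fixed ball with probability tending to one. By \eqref{eq:upper}, $\Phi_{s_n}(h_n)\le\Phi(h_*)+o_P(1)$.

Every subsequence thus has a further subsequence along which $\limsup\Phi_{s_n}(h_n)\le\Phi(h_*)$ almost surely. Along it, the lower bound shows that every weak limit point equals $h_*$, and then that $\limsup\|h_n\|\le\|h_*\|$. Hence $h_n\to h_*$ in norm. \hfill$\blacksquare$

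\subsection{Proof of Theorem \ref{thm:irr}}
We use standard facts on analytic sets \cite{Chi}. Dot products are bilinear, and $q(z)=z\cdot z$. After a real linear change of variables and division by $t$, we have
\[
f(z)=\sum_jw_je^{-q(z-a_j)},\qquad Z=\{z\in\C^d:f(z)=1\},
\]
with new weights $w_j>0$ and points $a_j\in\R^d$ that satisfy (A1). Let $Z^\circ=\{z\in Z:\nabla f(z)\neq0\}$. A point of $Z^\circ$ lies on exactly one irreducible component of $Z$, and this component is constant along paths in $Z^\circ$. Below, ``joined'' means joined by such a path.

Where one Gaussian dominates, $Z$ splits into sheets indexed by a branch of the logarithm. We show that every component contains a sheet, and that all sheets are joined.

\emph{Step 1: Sheets.} Let $D$ be the diameter of the convex hull of the $a_j$, and put $\psi_j(x)=\min_{i\ne j}x\cdot(a_j-a_i)$. The set $C_j$ of real unit vectors $\ee$ with $\psi_j(\ee)>0$ is nonempty exactly when $a_j$ is a vertex of the hull, and it is then path connected. On
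\[
\Omega_j=\{z:\psi_j(\Re z-a_j)>T\},
\]
the ratio of the $i$th term of $f$ to the $j$th has modulus at most $(w_i/w_j)e^{-2T}$ for $i\ne j$. Fix $T\ge10D$ so large that on each $\Omega_j$
\[
f(z)=w_j\exp\bigl(-q(z-a_j)+\epsilon_j(z)\bigr),\qquad|\epsilon_j|\le1,\quad|\nabla\epsilon_j|\le1,
\]
with $\epsilon_j$ holomorphic. Each $z\in Z\cap\Omega_j$ then has an \emph{index} $k\in\mathbb Z$, defined by
\begin{equation}\label{eq:index}
q(z-a_j)=\log w_j+2\pi\ii k+\epsilon_j(z).
\end{equation}

Write $z\in\Omega_j$ uniquely as $a_j+s\ee+\ii\eta$, with $\ee\in C_j$, real $\eta\perp\ee$, and $\Re s>0$. Then \eqref{eq:index} reads $s^2-s_k(\eta)^2=\epsilon_j(z)$, where
\[
s_k(\eta)=\sqrt{|\eta|^2+\log w_j+2\pi\ii k},\qquad\Re s_k(\eta)\ge0 .
\]
The real part of $s_k(\eta)$ is nondecreasing and unbounded in $|\eta|$. It also tends to infinity with $k$, uniformly in $\eta$. Let
\[
W_{j,k}=\{(\ee,\eta):\ \ee\in C_j,\ \eta\perp\ee,\ \psi_j(\ee)\Re s_k(\eta)>2T\}.
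\]
For $(\ee,\eta)\in W_{j,k}$ we have $\Re s_k>20$, and the disc $|s-s_k|\le1$ corresponds to points of $\Omega_j$. By Rouch\'e's theorem the equation has exactly one root in this disc, and it is simple. This defines a continuous map $W_{j,k}\to Z^\circ$. A \emph{sheet of type $(j,k)$} is the image of a path component of $W_{j,k}$. We record three facts.

\begin{itemize}
\item[(i)] A point $z\in Z$ with $\psi_j(\Re z-a_j)>3T$ and index $k$ lies on a sheet of type $(j,k)$. Indeed $|s-s_k|\le1/|s+s_k|<1$, and so $(\ee,\eta)\in W_{j,k}$.
\item[(ii)] Given a path component of $W_{j,k}$ and any $\ee\in C_j$, there is a ray from $0$ in $\ee^\perp$ such that the component contains every $(\ee,\eta)\in W_{j,k}$ with $\eta$ on the ray. To see this, start anywhere in the component and increase $|\eta|$. Once $|\eta|$ is large, rotate the pair so that its first entry moves to $\ee$ within $C_j$. Then vary $|\eta|$.
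\item[(iii)] For each vertex $a_j$ and all large $k$, there is only one sheet of type $(j,k)$. This follows from (ii), since for fixed $\ee\in C_j$ and large $k$ we have $\{\ee\}\times\ee^\perp\subset W_{j,k}$.
\end{itemize}

\emph{Step 2: Limits at infinity.} Let $z_n=x_n+\ii y_n\in Z$ with $|x_n|\to\infty$ and $|y_n|=O(|x_n|)$. Put $A_n=\max_j|w_je^{-q(z_n-a_j)}|$ and $c_{j,n}=w_je^{-q(z_n-a_j)}/A_n$. Then
\begin{equation}\label{eq:local}
f(z_n+\zeta)=A_ne^{-2z_n\cdot\zeta-q(\zeta)}M_n(\zeta),\qquad M_n(\zeta)=\sum_jc_{j,n}e^{2a_j\cdot\zeta}.
\end{equation}
Pass to a subsequence with $z_n/|x_n|\to\omega$ and $c_{j,n}\to c_j$. Put $\ee=\Re\omega$, $I=\{j:c_j\ne0\}$ and $M=\lim M_n\not\equiv0$. The difference $\log|c_{j,n}/c_{i,n}|-2x_n\cdot(a_j-a_i)$ does not depend on $n$. So for $j\in I$,
\begin{equation}\label{eq:active}
x_n\cdot(a_j-a_i)\ \text{ is bounded if }i\in I,\text{ and tends to }+\infty\text{ if }i\notin I .
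\end{equation}
In particular $a_j\cdot\ee$ is the same for all $j\in I$. Hence the zero set of $M$ is invariant under translation by $\C\ee$.

Call the sequence \emph{good} if $M(0)\ne0$. For a good sequence, we can lift any path $\gamma:[0,1]\to\{M\ne0\}$ with $\gamma(0)=0$ to $Z^\circ$. Put $\beta(u)=-\omega\cdot\gamma(u)/(\omega\cdot\ee)$, noting that $\Re(\omega\cdot\ee)=1$, and fix $r>1+\max|\beta|$. Consider $\zeta=\gamma(u)+s\ee$ for $u\in[0,1]$ and $|s|\le r$. Here $M(\zeta)\ne0$. So for large $n$, $M_n(\zeta)/M_n(0)$ has a continuous logarithm $L_n(u,s)$ with $L_n(0,0)=0$, and $L_n$ converges uniformly. Since $f(z_n)=1$,
\begin{equation}\label{eq:lift}
f(z_n+\zeta)=\exp\bigl(L_n(u,s)-2z_n\cdot\zeta-q(\zeta)\bigr).
\end{equation}
The exponent divided by $-2|x_n|$ converges uniformly to $(\omega\cdot\ee)(s-\beta(u))$. By Rouch\'e's theorem it has a unique zero $s=\beta_n(u)$ in $|s|<r$. This zero is simple and continuous in $u$, with $\beta_n(0)=0$ and $\beta_n\to\beta$ uniformly. Thus $z_n+\gamma(u)+\beta_n(u)\ee$ is a path in $Z^\circ$ starting at $z_n$. We deduce a fourth fact.

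\begin{itemize}
\item[(iv)] If the sequence is good and $a_j$ is a vertex of the convex hull of $\{a_i:i\in I\}$, then for large $n$, $z_n$ is joined to a sheet of type $(j,\cdot)$.
\end{itemize}

Indeed, $\{M\ne0\}$ is open, dense and connected. So we can choose $\gamma$ with $\Re\gamma(1)\cdot(a_j-a_i)$ as large as we like for all $i\in I\setminus\{j\}$. By \eqref{eq:active}, the endpoint $z_n'$ of the lift then has $\psi_j(\Re z_n'-a_j)>3T$ for large $n$, and (i) applies.

\emph{Step 3: Every component contains a sheet.} Let $V$ be an irreducible component of $Z$. It is the zero set of an entire function $F$, and it is unbounded because $d\ge2$. If $\Re q$ tended to $-\infty$ at infinity on $V$, then $|e^q|$ would attain a maximum on $V$ and be constant, a contradiction. So there are $z_n\in V$ with $|z_n|\to\infty$ and $|y_n|^2\le|x_n|^2+O(1)$. Apply Step 2, and note that $\log A_n\le C|x_n|$ for some $C$.

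Choose a closed disc $\Delta$ centered at $0$ in a complex line, with $M\ne0$ on $\partial\Delta$. Choose $b>0$ so that $2\Re(\omega\cdot\zeta)>C+1$ on $\Delta+b\ee$. By \eqref{eq:local}, $f(z_n+\cdot)\to0$ uniformly on $\Delta+b\ee$. So for large $n$, $F(z_n+\cdot)$ has no zero on that disc, while it vanishes at the center of $\Delta$. By the argument principle, it must vanish at some $\zeta_n\in\partial\Delta+[0,b]\ee$.

The function $M$ has no zero on this compact set. Along a subsequence $\zeta_n\to\zeta_\infty$, and the limit function attached to $z_n+\zeta_n\in V$ is a nonzero multiple of $M(\zeta_\infty+\cdot)$. This new sequence is good, so $V$ contains a sheet by (iv).

\emph{Step 4: All sheets are joined.} Take a sheet of type $(j,k)$ and an edge $[a_j,a_i]$ of the hull. Choose a real unit vector $\ee$ such that $\ee\cdot(a_j-a_l)$ is zero for $a_l$ on the edge and positive for the other $a_l$. Let $\ee_n$ be the normalization of $\ee+(a_j-a_i)/n$. For large $n$ we have $\ee_n\in C_j$ and $\psi_j(\ee_n)\asymp1/n$. By (ii), the sheet contains a point $z_n$ with parameters $(\ee_n,\eta_n)$ satisfying $\psi_j(\ee_n)\Re s_k(\eta_n)=4T$.

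Then $|x_n|\asymp n$ and $|y_n|=O(n)$. Moreover $x_n\cdot(a_j-a_l)$ is bounded for $a_l$ on the edge and tends to $+\infty$ otherwise. So in Step 2, $I$ indexes exactly the points on the edge. The sequence is good, because $M_n(0)=c_{j,n}e^{\epsilon_j(z_n)}$. By (iv), our sheet is joined to a sheet of type $(i,\cdot)$.

The edge graph of a polytope is connected. It therefore remains to join all sheets of types $(j,\cdot)$ to one another when $[a_j,a_i]$ is the edge in (A1). For this edge $M=c_je^{2a_j\cdot\zeta}+c_ie^{2a_i\cdot\zeta}$, which has simple zeros. Choose a loop $\gamma$ at $0$ in $\{M\ne0\}$ along which $\log M$ increases by $2\pi\ii$. Its lift ends at $z_n'=z_n+\zeta_n$, where $\zeta_n=\beta_n(1)\ee\to0$. The exponent in \eqref{eq:lift} vanishes there, so $2z_n\cdot\zeta_n+q(\zeta_n)\to2\pi\ii$. Hence
\[
q(z_n'-a_j)-q(z_n-a_j)\to2\pi\ii,\qquad\epsilon_j(z_n')-\epsilon_j(z_n)\to0 .
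\]
For large $n$, $z_n'$ therefore has index $k+1$, and $\psi_j(\Re z_n'-a_j)\ge4T-D-o(1)>3T$. By (i), every sheet of type $(j,k)$ is joined to one of type $(j,k+1)$. By (iii), all sheets are joined. With Step 3, this proves that $Z$ is irreducible.

\emph{Step 5: Divisibility.} Let $F$ be entire and not identically zero on $Z$. Then $Z\cap\{F=0\}$ has complex dimension at most $d-2$. It is thus a countable union of holomorphic graphs over open subsets of coordinate subspaces of dimension at most $d-2$. Its real points have zero $(d-1)$-dimensional measure, so it contains no patch. An entire function vanishing on a patch must therefore vanish on $Z$. Since $Z^\circ\ne\emptyset$, the function $f-1$ has multiplicity one along $Z$, and the quotient by $f-1$ is entire. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:rigid}}
Let $N=\lceil\rho\rceil$, and let $\Pi$ be the monic polynomial whose roots are the $N$ heights. The heights are positive, so $\Pi(0)\ne0$. Let $\varphi$ be the polynomial of degree at most $N-1<\rho$ that takes, at each height, the value of $h$ on the corresponding patch. Different complex level sets are disjoint, so by Theorem \ref{thm:irr}
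\[
U=\frac{h-\varphi(f)}{\Pi(f)}
\]
is entire. We show that $U=0$.

Let $\ee$ be a unit eigenvector of $\Sigma$ with eigenvalue $\tau^2$, and put $a=1/(2\tau^2)$. Fix $x\in\R^d$ and let $u(s)=U(x+s\ee)$. We have $f(x+s\ee)=e^{-as^2}M(s)$, where $M$ is a finite sum of terms $ce^{\beta s}$ with $c>0$ and $\beta\in\R$. Since $2/\sigma^2=\rho a\le Na$, Lemma \ref{lem:H}(a) gives
\begin{equation}\label{eq:growth}
|h(x+s\ee)|=o\bigl(e^{Na(\Im s)^2}\bigr)\qquad(|s|\to\infty).
\end{equation}

Suppose $u\not\equiv0$. As an entire quotient of functions bounded by $Ce^{C|s|^2}$, it obeys a bound of the same form \cite[Ch.~I]{Lev}. Let $\iota(\theta)=\limsup_{r\to\infty}r^{-2}\log|u(re^{\ii\theta})|$ be its indicator.

If $\cos2\theta>0$, then $f\to0$ along the ray of angle $\theta$, so $\iota(\theta)\le Na\sin^2\theta$. If $\cos2\theta<0$ and $\cos\theta\ne0$, one exponent of $M$ dominates along the ray, and $\log|f|=-ar^2\cos2\theta+O(r)$. Then $\varphi(f)/\Pi(f)\to0$ and
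\[
\iota(\theta)\le Na(\sin^2\theta+\cos2\theta)=Na\cos^2\theta .
\]
For small $\epsilon$ and $\epsilon<\theta<\pi/2-\epsilon$, trigonometric convexity of the indicator now gives
\[
\iota(\theta)\le\frac{\iota(\epsilon)\sin(\pi-2\epsilon-2\theta)+\iota(\frac\pi2-\epsilon)\sin(2\theta-2\epsilon)}{\sin4\epsilon}\le\frac{2Na\sin^2\epsilon}{\sin4\epsilon}.
\]
The right side tends to $0$ with $\epsilon$. The other quadrants are identical, and $\iota$ is continuous. Thus $\iota\le0$, and $\log|u(s)|\le o(|s|^2)$.

The function $u$ is bounded on the real axis. Choose $b$ so large that the top exponent of $M$ dominates on the line $\Re s=b$. On this line $|f|\ge ce^{a(\Im s)^2}$ for some $c>0$, so $u\to0$ at both ends by \eqref{eq:growth}. The two lines cut the plane into four right angles. By the Phragm\'en--Lindel\"of theorem, a function with $\log|u(s)|\le o(|s|^2)$ that is bounded on the sides of a right angle is bounded inside it. Hence $u$ is constant, and the constant is $0$, a contradiction.

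So $U(x)=0$ for every real $x$, and $h=\varphi(f)$. Letting $|x|\to\infty$ gives $\varphi(0)=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:flex}}
Suppose $h_*=\varphi(f)$ with $\varphi(0)=0$ and $\deg\varphi<\rho$. We derive an Euler--Lagrange equation and show that it cannot hold.

Since $E(h_*)<\infty$, we have $\varphi'(t_l)>0$ for $1\le l\le m-1$. As $h_*\in\cone$, it follows that $\varphi(t_1)<\dots<\varphi(t_{m-1})$. Write $\varphi(t)-\varphi(t_l)=(t-t_l)\chi_l(t)$. Then $\chi_l(f)\ge0$ on $\R^d$, and $\chi_l(f)>0$ on $S=S_1\cup\dots\cup S_{m-1}$. The set $B=\{x\in\R^d:\prod_l\chi_l(f(x))=0\}$ is a finite union of level sets of $f$. It is compact and disjoint from $S$.

Put $\Pi(t)=\prod_{l=1}^{m-1}(t-t_l)$ and $\Pi_l(t)=\Pi(t)/(t-t_l)$. Fix $0<\epsilon<\rho-(m-1)$, and let $\mathcal V$ be the span of the functions
\[
v_\theta(x)=\exp\bigl(-\tfrac\epsilon2x^\top\Sigma^{-1}x+\theta\cdot x\bigr),\qquad\theta\in\R^d .
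\]
By Lemma \ref{lem:H}(b), $\Pi(f)v\in H$ for $v\in\mathcal V$. Let $C_0=\max_l\sup_{\R^d}|\Pi_l(f)|$, and take $b>C_0\max_B|v|$, where the maximum is $0$ if $B$ is empty. The function $h_u=h_*+u(bf+\Pi(f)v)$ satisfies
\[
h_u-\varphi(t_l)-ubt_l=(f-t_l)\bigl[\chi_l(f)+u(b+\Pi_l(f)v)\bigr].
\]
The set $\{b+\Pi_l(f)v\le0\}$ is compact and misses $B$, so $\chi_l(f)$ has a positive lower bound on it. Thus the square bracket is nonnegative on $\R^d$ for small $u>0$, and $h_u\in\cone$.

Differentiating $\Phi(h_u)$ at $u=0^+$ gives $b\Lambda_0+\Lambda(v)\ge0$. Here $\Lambda_0$ is a constant and
\[
\Lambda(v)=2\langle h_*,\Pi(f)v\rangle-\int_Sv\,d\mu,
\]
where on $S_l$
\[
d\mu=\frac13\Bigl(\int_{S_l}\frac{t_l\,d\xi'}{\partial_\nu h_*}\Bigr)\frac{t_l\,\Pi'(t_l)\,|\nabla f|}{(\partial_\nu h_*)^2}\,d\xi .
\]
This density vanishes nowhere. Applying the inequality to $\pm v$ gives $|\Lambda(v)|\le C\max_B|v|$. By the Hahn--Banach and Riesz theorems, $\Lambda(v)=\int v\,d\mu'$ for a finite signed measure $\mu'$ on $B$. Hence
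\begin{equation}\label{eq:EL}
2\langle\varphi(f),\Pi(f)v_\theta\rangle=\int e^{\theta\cdot x}\,v_0(x)\,d(\mu+\mu')(x)\qquad(\theta\in\R^d).
\end{equation}

By Lemma \ref{lem:H}(b), the left side is a finite sum $\sum_re^{Q_r(\theta)}M_r(\theta)$. The $Q_r$ are distinct real quadratic forms, and each $M_r$ is a nonzero finite sum of terms $ce^{\beta\cdot\theta}$ with $\beta\in\R^d$. Both sides extend to $\C^d$, where the right side is $O(e^{C|\theta|})$.

Restrict to $\theta=s\ee$ for a generic real $\ee$. The numbers $Q_r(\ee)$ are then distinct, they vanish only if $Q_r=0$, and $M_r(s\ee)\not\equiv0$. On the rays $\arg s=0$ and $\arg s=\pi/3$, we have $\log|M_r(s\ee)|=O(|s|)$ for large $|s|$. If some $Q_r(\ee)$ were positive, the largest would force growth like $e^{c|s|^2}$ on the first ray. If some were negative, the smallest would do so on the second. So only $Q_r=0$ can occur.

By uniqueness of the Laplace transform, \eqref{eq:EL} now says that $\mu+\mu'$ has finite support. But its restriction to $S$ is $\mu$, which is nonzero and has no atoms since $d\ge2$. This is a contradiction. \hfill$\blacksquare$

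\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:three}}
The function $h_*$ is analytic, and it is nonconstant because $E(h_*)<\infty$. So $h_*(X)$ has a continuous distribution function $F_*$. By Theorem \ref{thm:limit}, $\lambda_n^{1/4}g_n\to h_*$ uniformly on $\R^d$ in probability. With the Glivenko--Cantelli theorem, this gives
\begin{equation}\label{eq:pn}
\sup_x|p_n(x)-F_*(h_*(x))|\to0\quad\text{in probability}.
\end{equation}
Since $F_*(h_*(X))$ is uniform on $[0,1]$, we conclude that
\begin{equation}\label{eq:crit}
\alpha\in\A\iff\{h_*\le c\}=\{f\le t(\alpha)\}\text{ up to a null set, for some }c .
\end{equation}
Because $h_*\in\cone$ and its level sets are null, this holds at $\alpha_1,\dots,\alpha_{m-1}$.

(a) Let $\alpha\in\A$, and let $W$ be the closure of $\{f>t(\alpha)\}$. By \eqref{eq:crit} and continuity, $h_*\ge c$ on $W$ and $h_*\le c$ off $W$. So $h_*=c$ on $\partial W$. The set $W$ is compact with nonempty interior, so $\partial W$ projects onto a set with nonempty interior in a hyperplane. Thus $\partial W$ is a patch at height $t(\alpha)$. If $\A$ had at least $\rho$ elements, Theorem \ref{thm:rigid} would apply to $h_*$, contradicting Theorem \ref{thm:flex}.

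(b) Here $h_*$ is constant on each of the $m-1\ge\lceil\rho\rceil$ patches $S_l$. By Theorem \ref{thm:rigid}, $h_*=\varphi(f)$ with $\varphi(0)=0$ and $\deg\varphi\le\lceil\rho\rceil-1$. As before, $\varphi'(t_l)>0$ for $1\le l\le m-1$. The derivative $\varphi'$ has a zero in at most $\lceil\rho\rceil-2$ of the $m$ intervals $(t_{l-1},t_l)$. On each of the others $\varphi$ is strictly increasing. For $t$ in such an interval, $h_*\in\cone$ gives $\{h_*\le\varphi(t)\}=\{f\le t\}$. By \eqref{eq:crit}, the corresponding cell lies in $\A$.

For the corollary, $\sqrt2\,\tau\le\sigma<2\tau$ means $1<\rho\le2$. If $m=2$, part (a) leaves only $\alpha_1$. If $m\ge3$, part (b) gives $h_*=cf$, where $c>0$ minimizes $c^2\|f\|^2+c^{-2}E(f)$. Then $F_*\circ h_*=p$, and \eqref{eq:pn} gives the uniform convergence. Finally, $\sigma<\sqrt2\,\tau$ means $\rho>2$, so part (a) applies to $m=3$. \hfill$\blacksquare$

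\begin{thebibliography}{99}
\bibitem{SN} C. Scott and R. Nowak, ``Learning minimum volume sets,'' \emph{J. Mach. Learn. Res.}, vol. 7, 2006.
\bibitem{ZS} M. Zhao and V. Saligrama, ``Anomaly detection with score functions based on nearest neighbor graphs,'' in \emph{NIPS}, 2009.
\bibitem{QS} J. Qian and V. Saligrama, ``New statistic in $p$-value estimation for anomaly detection,'' in \emph{IEEE Statistical Signal Processing Workshop}, 2012.
\bibitem{QRSC} J. Qian, J. Root, V. Saligrama, and Y. Chen, ``A rank-SVM approach to anomaly detection,'' arXiv:1405.0530, 2014.
\bibitem{Joa} T. Joachims, ``Optimizing search engines using clickthrough data,'' in \emph{KDD}, 2002.
\bibitem{QRS} J. Qian, J. Root, and V. Saligrama, ``Learning efficient anomaly detectors from $K$-NN graphs,'' in \emph{AISTATS}, 2015; arXiv:1502.01783.
\bibitem{RSQ} J. Root, V. Saligrama, and J. Qian, ``Learning minimum volume sets and anomaly detectors from KNN graphs,'' arXiv:1601.06105, 2016.
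\bibitem{SHS} I. Steinwart, D. Hush, and C. Scovel, ``An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{LS} G. Lee and C. Scott, ``Nested support vector machines,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{GLM} A. Glazer, M. Lindenbaum, and S. Markovitch, ``$q$-OCSVM: A $q$-quantile estimator for high-dimensional distributions,'' in \emph{NIPS}, 2013.
\bibitem{CT} S. Cl\'emen\c con and A. Thomas, ``Mass volume curves and anomaly ranking,'' \emph{Electron. J. Stat.}, vol. 12, 2018; arXiv:1705.01305.
\bibitem{VV} R. Vert and J.-P. Vert, ``Consistency and convergence rates of one-class SVMs and related algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 7, 2006.
\bibitem{RST} L. A. Rubel, W. A. Squires, and B. A. Taylor, ``Irreducibility of certain entire functions with applications to harmonic analysis,'' \emph{Ann. of Math.}, vol. 108, 1978.
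\bibitem{Nev} R. Nevanlinna, ``Einige Eindeutigkeitss\"atze in der Theorie der meromorphen Funktionen,'' \emph{Acta Math.}, vol. 48, 1926.
\bibitem{OSV} J. Ortega-Cerd\`a, A. Schuster, and D. Varolin, ``Interpolation and sampling hypersurfaces for the Bargmann--Fock space in higher dimensions,'' \emph{Math. Ann.}, vol. 335, 2006.
\bibitem{Lev} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, rev. ed. American Mathematical Society, 1980.
\bibitem{DM} G. Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.
\bibitem{CLV} S. Cl\'emen\c con, G. Lugosi, and N. Vayatis, ``Ranking and empirical minimization of $U$-statistics,'' \emph{Ann. Statist.}, vol. 36, 2008.
\bibitem{Chi} E. M. Chirka, \emph{Complex Analytic Sets}. Kluwer, 1989.
\end{thebibliography}
\end{document}
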